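# Quantitative partial detectability and sharp error bounds for functional estimators of linear descriptor systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial detectability of a descriptor system, regular or not, is decided by a rank test on a block bidiagonal matrix. We ask what estimation accuracy is guaranteed when this test holds with a margin. To the suitably scaled test with $l$ block columns we attach a constant $c_l$, and these constants increase to the optimal $H_\infty$ estimation gain. Suppose that $c_l<\infty$, that $\operatorname{rank}E=\nu\ge1$, that $(Ax,Cx)$ has $L^2$ norm at most one, and that the disturbance has norm at most $\delta\le1$. Then a stable linear filter has error $O(c_l\,\delta^{l/(l+\nu-1)})$, with an implied constant depending only on $\nu$ and $l$. No estimator improves this exponent uniformly over the class. We also consider systems in which $(Ax,Cx)$ itself passes the test for $l=1$ with constant $\beta$. For these, the worst ratio of the optimal gain to $c_1$, over all dimensions, is $\exp(\pi^2\beta^2/4+O(\log\beta))$.

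**Index Terms:** Descriptor systems, partial detectability, Hautus test, functional estimation, Hölder stability.

## I. Introduction

This note concerns linear time-invariant descriptor systems with disturbances,

$$
E\dot x=Ax+Bu+d_1,\qquad y=Cx+Du+d_2,\qquad z=Kx. \tag{1}
$$

The matrices are real, $E,A\in\mathbb R^{m\times n}$, and regularity is not required. The functional $z$ is to be estimated from $\bar u=(u,y)$, while $d=(d_1,d_2)$ is unknown. With

$$
\mathcal E=\begin{bmatrix}E\\0\end{bmatrix},\quad
\mathcal A=\begin{bmatrix}A\\C\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}B&0\\D&-I\end{bmatrix},\quad
F(\lambda)=\lambda\mathcal E-\mathcal A,
$$

the first two equations of (1) read $F(\partial)x=\mathcal B\bar u+d$, where $F(\partial)x=\frac{d}{dt}(\mathcal Ex)-\mathcal Ax$.

The system is *partially detectable* if $\bar u=0$ and $d=0$ force $z(t)\to0$. Jaiswal, Berger and Tomar [1] showed that the Hautus condition $\ker F(\lambda)\subseteq\ker K$ for $\operatorname{Re}\lambda\ge0$ does not imply this property; see also [2]. Their correct test uses the matrix $\mathcal G_{l,\lambda}$ with $l$ diagonal blocks $F(\lambda)$ and subdiagonal blocks $\mathcal E$, at depth $l=n$.

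A rank test says nothing about the effect of $d$. We therefore ask: *if the test of depth $l$ holds with a given margin, how accurately can $z$ be estimated, and what is gained by increasing the depth?*

Existence conditions for functional observers with unknown inputs are given in [3]–[5]. Minimax and $H_\infty$ filters for a given descriptor system are designed in [6], [7]. The quantitative Hautus tests known to us have depth one and concern the whole state. They include the distance to uncontrollability [8], the Gramian bounds of Tsiamis and Pappas [9], which are exponential in the controllability index, and criteria for semigroups [10]. The closest result in function theory is the operator corona theorem of Treil and Wick [11]. We know of no earlier treatment of the question above.

We give two answers.

1. Let $c_l<\infty$ be the reciprocal margin at depth $l$, and let $\nu=\operatorname{rank}E\ge1$. Then $c_l$ guarantees Hölder stability with the exact exponent $l/(l+\nu-1)$, uniformly over all such systems and functionals (Theorems 2 and 4). The exponent is $1/\nu$ at depth one and exceeds $1/2$ at the depth used in [1]. For $\nu\ge2$, no finite depth alone bounds the optimal gain.

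2. If the functional $\mathcal Ax$ also has a margin, the optimal gain is bounded independently of the dimension and of $E$. We find the exact exponential rate at depth one (Theorem 3). It is half the rate obtainable from [11].

Section II recalls the tools. Section III defines $c_l$ and proves the main inequality, and Section IV treats particular cases. Section V constructs the estimator, Section VI gives an example, and Section VII concludes.

We write $\bar{\mathbb C}^+$ for the closed right half-plane, $|\cdot|$ for the Euclidean and spectral norms, and $|\cdot|_F$ for the Frobenius norm. The present time is $0$, and $\|\cdot\|$ is the norm of $L^2(-\infty,0)$. The space $\mathscr X$ consists of all $x\in L^2((-\infty,0);\mathbb C^n)$ with $\mathcal Ex\in H^1$. An *exponential sum* is a finite sum $\sum_ie^{\lambda_it}x_i$ with $\operatorname{Re}\lambda_i>0$. The real, proper, stable rational matrices form $\mathcal{RH}_\infty$, and $X(\partial)$ is the causal convolution operator of $X\in\mathcal{RH}_\infty$. The symbol $\lesssim$ hides a factor depending only on $\nu$ and $l$. In all examples, $B=0$ and $D=0$.

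## II. Preliminaries

We need the Kronecker form and the description of partial detectability in its terms.

**Lemma 1** (see [1, Lem. 1, Lem. 4, Sec. V]). *There are invertible real matrices $P,Q$ such that $PF(\lambda)Q$ is block diagonal with blocks*

$$
\lambda E_\epsilon-A_\epsilon,\quad \lambda I-J_{f_1},\quad \lambda I-J_{f_2},\quad \lambda J_\sigma-I,\quad
\begin{bmatrix}\lambda I-A_{\eta,1}\\-A_{\eta,2}\end{bmatrix}.
$$

*The first block is a direct sum of Kronecker blocks, each with kernel spanned by a vector $(1,\lambda,\dots,\lambda^j)^\top$. The spectrum of $J_{f_1}$ lies in $\bar{\mathbb C}^+$, $J_{f_2}$ is Hurwitz, $J_\sigma$ is nilpotent, and $A_{\eta,1}-LA_{\eta,2}$ is Hurwitz for some $L$. Write $KQ=[K_\epsilon,K_{f_1},K_{f_2},K_\sigma,K_\eta]$. Then (1) is partially detectable if and only if $K_\epsilon=0$ and $K_{f_1}=0$.*

The next lemma is Leech's theorem [12] in the rational form due to Trent and ter Horst (see [13], [14]), transferred to the half-plane.

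**Lemma 2.** *Let $G,H$ be proper stable rational matrices with the same number of rows. If the kernel*

$$
\frac{G(\lambda)G(\mu)^*-H(\lambda)H(\mu)^*}{\lambda+\bar\mu}
$$

*is positive semidefinite on the open right half-plane, then $GY=H$ for some proper stable rational $Y$ with $\|Y\|_\infty\le1$.*

We use it in the following form.

**Lemma 3.** *For any real pencil $F$ and any $g>0$, the following are equivalent:*

*(a) $\|Kx\|\le g\|F(\partial)x\|$ for all $x\in\mathscr X$.*

*(b) The same inequality holds for all exponential sums.*

*(c) $XF=K$ for some $X\in\mathcal{RH}_\infty$ with $\|X\|_\infty\le g$.*

*Proof.* Clearly (a) implies (b).

Since $\int_{-\infty}^0e^{(\lambda+\bar\mu)t}dt=1/(\lambda+\bar\mu)$, statement (b) is the hypothesis of Lemma 2 for $G=gF^\top/(\lambda+1)$ and $H=K^\top/(\lambda+1)$. To obtain (c), take $X=gY^\top$ and average $X(\lambda)$ with $\overline{X(\bar\lambda)}$.

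Assume (c). Extending $x$ evenly to $\mathbb R$ and taking Fourier transforms gives $Kx=X(\partial)F(\partial)x$. Causality then gives (a). ∎

Let $\gamma=\gamma(K)\in[0,\infty]$ be the least constant in (a). As recalled in Section V, it is the optimal gain from $d$ to the estimation error.

## III. Quantitative partial detectability

For $\lambda\in\bar{\mathbb C}^+$ and $s=\operatorname{Re}\lambda$, consider the matrix with $l$ block columns

$$
\widehat{\mathcal G}_{l,\lambda}=
\begin{bmatrix}
F(\lambda)&&&\\
s\mathcal E&F(\lambda)&&\\
&\ddots&\ddots&\\
&&s\mathcal E&F(\lambda)
\end{bmatrix}.
$$

For $s>0$ it arises from $\mathcal G_{l,\lambda}$ by scaling block rows and columns, so the rank test is unchanged. The scaling makes the next definition independent of the unit of time.

**Definition 1.** The *test constant of depth $l$*, denoted by $c_l=c_l(K)$, is the least $c$ such that

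$$
|(I_l\otimes K)v|\le c\,|\widehat{\mathcal G}_{l,\lambda}v|
\qquad\text{for all }\lambda\in\bar{\mathbb C}^+,\ v\in\mathbb C^{ln}. \tag{2}
$$

If there is no such $c$, then $c_l=\infty$.

We first relate these constants to $\gamma$. The equivalence below is a variant of classical solvability criteria for $XF=K$ (cf. [3], [4]), and the limit formula is essentially Leech's theorem.

**Theorem 1.** *We have $c_1\le c_2\le\dots\le\gamma$ and $c_l\to\gamma$. Moreover, the following are equivalent:*

*(a) $c_1<\infty$.*

*(b) System (1) is partially detectable and $K_\sigma J_\sigma=0$.*

*(c) $\gamma<\infty$.*

*Proof.* Inserting $(0,v)$ into the test of depth $l+1$ gives $c_l\le c_{l+1}$.

Suppose $XF=K$ with $X\in\mathcal{RH}_\infty$. Let $\mathcal X$ be the lower triangular block Toeplitz matrix of the first $l$ Taylor coefficients of $w\mapsto X(\lambda+sw)$, $|w|<1$. Then $\mathcal X\widehat{\mathcal G}_{l,\lambda}=I_l\otimes K$ and $|\mathcal X|\le\|X\|_\infty$. Hence $c_l\le\gamma$ by Lemma 3.

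Now suppose $c=\sup_lc_l<\infty$, and let $\sum_ie^{\lambda_it}x_i$ be an exponential sum. For large $s>0$, the numbers $w_i=\lambda_i/s-1$ lie in the open unit disc. Apply (2) at $\lambda=s$ to $v_j=\sum_iw_i^{l-j}x_i$. For $j\ge2$, block $j$ of $\widehat{\mathcal G}_{l,s}v$ is $\sum_iw_i^{l-j}F(\lambda_i)x_i$. The first block tends to zero as $l\to\infty$. Therefore

$$
\sum_{i,k}\frac{\langle Kx_i,Kx_k\rangle}{1-w_i\bar w_k}
\le c^2\sum_{i,k}\frac{\langle F(\lambda_i)x_i,F(\lambda_k)x_k\rangle}{1-w_i\bar w_k}.
$$

As $s\to\infty$, we have $s(1-w_i\bar w_k)\to\lambda_i+\bar\lambda_k$. Lemma 3 gives $\gamma\le c$.

(a) ⇒ (b): Each block in Lemma 1 inherits an inequality of type (2) with $l=1$. The kernels of the first block for $\lambda>0$ span its domain, so $K_\epsilon=0$. The function $K_{f_1}(\lambda I-J_{f_1})^{-1}$ is strictly proper, bounded on $\bar{\mathbb C}^+$, and has no poles elsewhere, so $K_{f_1}=0$. The polynomial $K_\sigma(\lambda J_\sigma-I)^{-1}$ is bounded on $\bar{\mathbb C}^+$, so $K_\sigma J_\sigma=0$.

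(b) ⇒ (c): A solution of $XF=K$ in $\mathcal{RH}_\infty$ is

$$
X=\big[\,0,\ 0,\ K_{f_2}(\lambda I-J_{f_2})^{-1},\ -K_\sigma,\ K_\eta(\lambda I-A_{\eta,1}+LA_{\eta,2})^{-1}[I,-L]\,\big]P.
$$

(c) ⇒ (a): This follows from $c_1\le\gamma$. ∎

The condition $K_\sigma J_\sigma=0$ says that derivatives of $d$ do not enter $z$.

The convergence $c_l\to\gamma$ is not uniform over systems. The main result states what a finite depth does guarantee.

**Theorem 2.** *Let $\nu=\operatorname{rank}E\ge1$ and $c_l<\infty$. There is $\kappa\ge1$, depending only on $\nu$ and $l$, such that*

$$
\|Kx\|\le\kappa\,c_l\big(\rho^{1-\nu}\|F(\partial)x\|+\rho^{\,l}\|\mathcal Ax\|\big) \tag{3}
$$

*for all $x\in\mathscr X$ and $0<\rho\le1$. In particular, with $d=F(\partial)x$,*

$$
\|Kx\|\le2\kappa\,c_l\,\|d\|^{\alpha}\big(\|d\|+\|\mathcal Ax\|\big)^{1-\alpha},
\qquad \alpha=\frac{l}{l+\nu-1}. \tag{4}
$$

The reduction to matrices in Step 1 is related to Rantzer's proof of the Kalman–Yakubovich–Popov lemma [15]. Integrating a resolvent bound over a contour is familiar from the Kreiss matrix theorem [16].

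*Proof.* **Step 1: Reduction to matrices of size at most $\nu$.** The components of $\mathcal Ex$ span a space $\mathcal V\subset H^1(-\infty,0)$ of dimension $k\le\nu$. Let the column $\varphi$ list an $L^2$-orthonormal basis of $\mathcal V$. Write

$$
x=T\varphi+x^\perp,\qquad \dot\varphi=Z\varphi+\varphi^\perp,
$$

where the components of $x^\perp$ and $\varphi^\perp$ are orthogonal to $\mathcal V$. Then $\mathcal Ex^\perp=0$, and integration by parts gives

$$
Z+Z^*=\varphi(0)\varphi(0)^*\ge0.
$$

We also have the orthogonal decomposition $d=\Delta\varphi+d^\perp$, where

$$
\Delta=\mathcal ETZ-\mathcal AT,\qquad d^\perp=\mathcal ET\varphi^\perp-\mathcal Ax^\perp .
$$

Apply the test of depth one to $x^\perp(t)+T\varphi^\perp(t)/\lambda$ and let $\lambda\to+\infty$. This yields $|Kx^\perp(t)|\le c_1|d^\perp(t)|$ almost everywhere. Thus

$$
\|Kx\|^2\le|KT|_F^2+c_1^2\|d^\perp\|^2,\qquad
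\|d\|^2=|\Delta|_F^2+\|d^\perp\|^2. \tag{5}
$$

Since $|\mathcal AT|_F\le\|\mathcal Ax\|$, it remains to prove

$$
|KT|_F\lesssim c_l\big(\rho^{1-k}|\Delta|_F+\rho^l|\mathcal AT|_F\big) \tag{6}
$$

for $1\le k\le\nu$, all $T\in\mathbb C^{n\times k}$, and all $Z\in\mathbb C^{k\times k}$ with $Z+Z^*\ge0$. By continuity we may assume $Z+Z^*>0$.

**Step 2: Test vectors.** Let $s=\operatorname{Re}\lambda>0$, with $\lambda$ not an eigenvalue of $Z$. Put

$$
V_j=(-s)^{j-1}T\big[(\lambda I-Z)^{-j}-\lambda^{-j}I\big],\qquad j=0,\dots,l,
$$

so that $V_0=0$. From $F(\lambda)T=\mathcal ET(\lambda I-Z)+\Delta$ we obtain

$$
s\mathcal EV_{j-1}+F(\lambda)V_j=(-s)^{j-1}\big[\Delta(\lambda I-Z)^{-j}+\lambda^{-j}\mathcal AT\big].
$$

Apply (2) to $(V_1,\dots,V_l)$ column by column. Since $|\lambda|\ge s$,

$$
\big|KT[(\lambda I-Z)^{-l}-\lambda^{-l}I]\big|_F
\le\frac{c_l}{s^l}\sum_{j=1}^l\Big(s^j\big|(\lambda I-Z)^{-j}\big|\,|\Delta|_F+|\mathcal AT|_F\Big). \tag{7}
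$$

**Step 3: A contour and a resolvent bound.** For $\operatorname{Re}\mu>0$, the inequality $Z+Z^*\ge0$ implies that $(\mu I-Z)(\bar\mu I+Z)^{-1}$ is a contraction and that $|(\bar\mu I+Z)^{-1}|\le1/\operatorname{Re}\mu$. The smallest singular value of a contraction is at least the modulus of its determinant. Hence

$$
\big|(\mu I-Z)^{-1}\big|\le\frac1{\operatorname{Re}\mu}\prod_a\Big(1+\frac{2\operatorname{Re}\mu}{|\mu-a|}\Big), \tag{8}
$$

where $a$ runs over the $k$ eigenvalues of $Z$, counted with multiplicity.

Let $r=\rho/(4k)$, and let $\Omega$ be the union of the closed discs with centres $a$ and radii $r\operatorname{Re}a$. For $\lambda\in\partial\Omega$ and every $a$,

$$
s\le\operatorname{Re}a+|\lambda-a|\le(1+1/r)|\lambda-a|,
$$

so $|\lambda-a|\ge rs/2$. On the disc $|\mu-\lambda|\le rs/4$, the right side of (8) is therefore $\lesssim s^{-1}\rho^{-k}$. Cauchy's estimates give

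$$
s^j\big|(\lambda I-Z)^{-j}\big|\lesssim\rho^{1-j-k},\qquad \lambda\in\partial\Omega,\quad 1\le j\le l. \tag{9}
$$

**Step 4: Integration.** Choose an eigenvalue $a_i$ in each connected component $\Omega_i$ of $\Omega$. On $\Omega_i$, real parts vary by a factor of at most $((1+r)/(1-r))^k<2$. Both the diameter and the boundary length of $\Omega_i$ are thus $\lesssim\rho\operatorname{Re}a_i$.

Since $0\notin\Omega$, Cauchy's formula for the derivative of order $l-1$ shows that

$$
\Pi_i=\frac1{2\pi\mathrm i}\oint_{\partial\Omega_i}(\lambda-a_i)^{l-1}\big[(\lambda I-Z)^{-l}-\lambda^{-l}I\big]\,d\lambda
$$

is the spectral projection of $Z$ for $\Omega_i$. By (7) and (9),

$$
|KT\Pi_i|_F\lesssim c_l\,\rho^l\big(\rho^{1-l-k}|\Delta|_F+|\mathcal AT|_F\big).
$$

There are at most $k$ components and $\sum_i\Pi_i=I$. This proves (6), and hence (3).

For (4), choose $\rho^{l+\nu-1}=\|d\|/(\|d\|+\|\mathcal Ax\|)$, or let $\rho\to0$ if $d=0$. ∎

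**Remark 1.** For one fixed system with $c_l<\infty$, Theorem 1 already gives the linear bound $\|Kx\|\le\gamma\|d\|$. The content of Theorem 2 is that $\kappa$ does not depend on the coefficient matrices.

## IV. Particular cases

### A. Systems with $\operatorname{rank}E\le1$

In (5) we now have $k\le1$. If $k=1$, then $Z\in\bar{\mathbb C}^+$ and $\Delta=F(Z)T$, so $|KT|\le c_1|\Delta|$. Hence $\gamma=c_1$, and the test of depth one gives the optimal gain exactly.

### B. Partial detectability of state space systems

For $E=I$ there is no nilpotent block. By Theorem 1, partial detectability is then equivalent to the existence of $c$ with

$$
|Kv|\le c\left|\begin{bmatrix}\lambda I-A\\C\end{bmatrix}v\right|
\qquad\text{for all }\lambda\in\bar{\mathbb C}^+,\ v\in\mathbb C^n.
$$

Thus the Hautus condition refuted in [1] becomes correct when it is required uniformly. In the counterexample of [1], $A=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, $C=0$ and $K=[0,1]$. There the vector $v=(1,\lambda-1)^\top$ forces $c\ge|\lambda-1|^{-1}$ for all $\lambda\ne1$ in $\bar{\mathbb C}^+$.

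State space systems already show that the exponent in (4) is optimal.

**Lemma 4.** *For $0<\varepsilon\le1$, let $a_i=1+i\varepsilon$ and*

$$
E=I_\nu,\quad A=\operatorname{diag}(a_0,\dots,a_{\nu-1}),\quad
C=\varepsilon^l[1,\dots,1],\quad K=\varepsilon^l[1,0,\dots,0].
$$

*This system is observable, $c_l(K)\lesssim1$, and $c_l(\mathcal A)\lesssim\varepsilon^{-l}$. Some real $x\in\mathscr X$ satisfies*

$$
\|\mathcal Ax\|\lesssim1,\qquad \|F(\partial)x\|\lesssim\varepsilon^{l+\nu-1},\qquad \|Kx\|=\varepsilon^l/\sqrt2 .
$$

*Proof.* Observability holds because the $a_i$ are distinct and no entry of $C$ vanishes.

Let $|\widehat{\mathcal G}_{l,\lambda}v|\le1$, and write $v_{j,i}$ for coordinate $i$ of block $j$, with $v_{0,i}=0$. Then

$$
|(\lambda-a_i)v_{j,i}+sv_{j-1,i}|\le1,\qquad \Big|\sum_iv_{j,i}\Big|\le\varepsilon^{-l}.
$$

With at most one exception, the indices $i$ satisfy $|\lambda-a_i|\ge\varepsilon/2$. For these indices $(1+s)/|\lambda-a_i|\lesssim1/\varepsilon$, so induction gives $|v_{j,i}|\lesssim\varepsilon^{-j}$. The second inequality controls the exceptional index. Thus $|v|\lesssim\varepsilon^{-l}$, which proves both bounds on $c_l$.

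Take $x_i(t)=(-1)^i\binom{\nu-1}{i}e^{a_it}$. Then $\dot x=Ax$ and

$$
Cx=\varepsilon^le^t(1-e^{\varepsilon t})^{\nu-1}.
$$

The remaining claims follow from $|1-e^{\varepsilon t}|\le\varepsilon|t|$ for $t\le0$. ∎

Letting $\varepsilon\to0$ rules out any exponent larger than $\alpha$ in (4). Moreover, $\gamma\gtrsim\varepsilon^{1-\nu}$ while $c_l$ stays bounded. For $\nu\ge2$, therefore, a bound on $c_l$ gives no bound on $\gamma$.

**Remark 2.** No modulus of continuity in place of (4) works for all $\nu$. Consider

$$
\dot x_0=x_0,\qquad \dot x_j=x_j+\tfrac12x_{j-1}\quad(1\le j<\nu),\qquad y=\tfrac12x_{\nu-1},\qquad z=x_0.
$$

If $|\lambda-1|\le1/4$, then $|F(\lambda)v|\ge|v|/4$. For other $\lambda$, the first row of $F(\lambda)$ controls $Kv$. In both cases, forward substitution bounds the ratio in (2) in terms of $l$ alone. Yet $x_j=e^t(t/2)^j/j!$ gives $\|\mathcal Ax\|\le2$, $\|F(\partial)x\|\le2^{-\nu}$ and $\|Kx\|=1/\sqrt2$.

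### C. Descriptor systems with a detectability margin

Assume $\mathcal A\ne0$, and put $\beta_l=c_l(\mathcal A)$. Taking $\lambda=0$ in (2) shows that $\beta_l\ge1$. Also $\beta_l\le|\mathcal A|\,c_l(I)$. For $E=I$, the number $1/c_1(I)$ is the complex distance to undetectability, cf. [8].

**Corollary 1.** *If $\nu\ge1$ and $c_l,\beta_l<\infty$, then*

$$
c_l\le\gamma\lesssim c_l\,\beta_l^{(\nu-1)/l},
$$

*and the exponent cannot be lowered.*

*Proof.* Choose $\rho^l=1/(2\kappa\beta_l)$. Inequality (3) for the functional $\mathcal A$ gives $\rho^l\|\mathcal Ax\|\le\rho^{1-\nu}\|F(\partial)x\|$. Insert this into (3) for $K$. Sharpness follows from Lemma 4. ∎

For $K=I$ and $|\mathcal A|\le1$, depth one thus gives $\gamma\lesssim c_1^{\nu}$, whereas the depth of [1] gives $\gamma\lesssim c_n^2$.

There is also a bound which involves neither $\nu$ nor the size of $E$.

**Theorem 3.** *(a) If $c_1<\infty$ and $\beta_1\le\beta<\infty$, then*

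$$
\gamma\le15\,c_1\,(\beta^2+2)^{3/2}\exp\!\Big(\frac{\pi^2}{4}(\beta^2+2)\Big).
$$

*(b) For each $\beta>1$ there is a sequence of regular single-output systems with $K=I$, $|\mathcal A|=1$ and $c_1=\beta_1\le\beta$, along which*

$$
\liminf\,(1+\gamma)\ge\frac1{16\beta^2}\exp\!\Big(\frac{\pi^2}{4}(\beta^2-1)\Big).
$$

*Hence the supremum of $\log(\gamma/c_1)$ over all systems with $0<c_1<\infty$ and $\beta_1\le\beta$ is $\pi^2\beta^2/4+O(\log\beta)$ as $\beta\to\infty$.*

For (a), we renorm the Hardy space so that the pointwise inequality (2) survives orthogonal projection. Step 2 is a version of Hörmander's weighted $\bar\partial$ estimate [17] with boundary masses.

*Proof of (a).* **Step 1: An equivalent norm.** Put $\eta=1/(\beta^2+2)$ and $p(\theta)=e^{-2\theta^2/\eta}$. Let $\mu$ be the measure $p(\theta)\,d\theta$ on $[-\pi/2,\pi/2]$, together with an atom of mass

$$
\mu_0=\frac{\eta}{4\pi}\,p(\pi/2)
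$$

at each endpoint. It is even and has total mass less than one. Therefore $\Lambda(\xi)=\int e^{-2\theta\xi}d\mu(\theta)$ satisfies

$$
2\mu_0\cosh\pi\xi\le\Lambda(\xi)\le2\cosh\pi\xi. \tag{10}
$$

On the strip of points $\zeta=\tau+\mathrm i\theta$, $|\theta|\le\pi/2$, let $\|\cdot\|_\mu$ be the norm of $L^2(d\tau\,d\mu)$. Let $\mathcal H$ be the closed subspace of functions

$$
f(\zeta)=\frac1{\sqrt{2\pi}}\int a(\xi)e^{\mathrm i\xi\zeta}\,d\xi,\qquad
\|f\|_\mu^2=\int|a|^2\Lambda\,d\xi<\infty .
$$

By (10), this is the Hardy space of the strip with an equivalent norm. Denote the orthogonal projection onto $\mathcal H$ by $\Pi$. The reproducing kernel $k_\zeta$ at an interior point corresponds to $a(\xi)=e^{-\mathrm i\xi\bar\zeta}/(\sqrt{2\pi}\Lambda(\xi))$.

For an exponential sum $x=\sum_je^{\lambda_jt}x_j$, define

$$
Ux=\sqrt{2\pi}\sum_j\lambda_j^{-1/2}\,k_{\log\bar\lambda_j}\,x_j,
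\qquad\text{so that}\qquad
\|Ux\|_\mu^2=\int\Big|\sum_j\lambda_j^{-1/2-\mathrm i\xi}x_j\Big|^2\frac{d\xi}{\Lambda(\xi)}.
$$

Recall that $\int e^{\mathrm i\xi w}\operatorname{sech}(\pi\xi)\,d\xi=\operatorname{sech}(w/2)$ for $|\operatorname{Im}w|<\pi$. With $2\cosh\pi\xi$ in place of $\Lambda$, the last integral therefore equals $\sum_{j,k}\langle x_j,x_k\rangle/(\lambda_j+\bar\lambda_k)=\|x\|^2$. By (10),

$$
\|x\|\le\|Ux\|_\mu\le\mu_0^{-1/2}\|x\|. \tag{11}
$$

**Step 2: A projection estimate.** For $\varepsilon>0$, let $b(\zeta)=e^\zeta/(1+\varepsilon e^\zeta)$. On the strip, $b$ is bounded, $\operatorname{Re}b\ge0$ and $|b'|\le|b|$. We claim that

$$
\|(I-\Pi)(\bar bf)\|_\mu^2\le\eta\,\|\bar bf\|_\mu^2,\qquad f\in\mathcal H. \tag{12}
$$

Fix $\xi$, and put $p_\xi=e^{-2\theta\xi}p$ and $d\mu_\xi=e^{-2\theta\xi}d\mu$. Let $\theta_0$ be the point of $[-\pi/2,\pi/2]$ nearest to $-\eta\xi/2$. Since $p_\xi'=-(4/\eta)(\theta+\eta\xi/2)p_\xi$, for $\theta_0<t<\pi/2$ we have

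$$
\int_{[t,\pi/2]}(\theta-\theta_0)\,d\mu_\xi
\le\frac\eta4\big(p_\xi(t)-p_\xi(\pi/2)\big)+\pi\cdot\frac{\eta}{4\pi}p_\xi(\pi/2)
=\frac\eta4p_\xi(t).
$$

The symmetric bound holds to the left of $\theta_0$. For $g\in C^1$, the Cauchy–Schwarz inequality gives $|g(\theta)-g(\theta_0)|^2\le(\theta-\theta_0)\int_{\theta_0}^\theta|g'|^2$. By Fubini's theorem,

$$
\int|g-g(\theta_0)|^2d\mu_\xi\le\frac\eta4\int|g'|^2p_\xi\,d\theta. \tag{13}
$$

By density, it suffices to prove (12) when $a\in C_c^\infty$. Let a hat denote the Fourier transform in $\tau$, and take $g(\theta)=e^{\theta\xi}\,\widehat{\bar bf}(\xi,\theta)$. The identity $(\partial_\tau+\mathrm i\partial_\theta)(\bar bf)=2\overline{b'}f$ gives

$$
|g'(\theta)|=2e^{\theta\xi}\,\big|\widehat{\overline{b'}f}(\xi,\theta)\big|.
$$

Integrate (13) over $\xi$. The right side is at most $\eta\|b'f\|_\mu^2$. The left side is the squared distance from $\bar bf$ to the element of $\mathcal H$ with transform $g(\theta_0)e^{-\theta\xi}$. This proves (12).

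**Step 3: Absorption.** Let $f=Ux$ and $G=(\bar b\mathcal E-\mathcal A)f$. The tests of depth one at $\lambda=\overline{b(\zeta)}$ give

$$
\|Kf\|_\mu\le c_1\|G\|_\mu,\qquad \|\mathcal Af\|_\mu\le\beta\|G\|_\mu .
$$

Put $r^2=\eta/(1-\eta)=1/(\beta^2+1)$. We have $(I-\Pi)G=(I-\Pi)(\bar b\mathcal Ef)$ and $\Pi(\bar b\mathcal Ef)=\Pi G+\mathcal Af$. By (12) and Pythagoras' theorem,

$$
\|(I-\Pi)G\|_\mu\le r\|\Pi(\bar b\mathcal Ef)\|_\mu\le r\|\Pi G\|_\mu+r\beta\|G\|_\mu .
$$

Since $1-r\beta\ge r^2/2$, it follows that $\|G\|_\mu\le4(\beta^2+1)\|\Pi G\|_\mu$.

Multiplication by $b$ preserves $\mathcal H$, so $\Pi(\bar bk_\zeta)=\overline{b(\zeta)}k_\zeta$. Consequently $\Pi G\to U(F(\partial)x)$ as $\varepsilon\to0$. With (11) we obtain

$$
\|Kx\|\le4(\beta^2+1)\,\mu_0^{-1/2}\,c_1\|F(\partial)x\|.
$$

Lemma 3 and $4\sqrt{4\pi}<15$ complete the proof of (a).

*Proof of (b).* Define $q=e^{-a}\in(0,1)$ by $1-q^2=\beta^{-2}$. For $J\ge1$, consider the chain

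$$
q^j\dot x_j=x_{j-1}\quad(-J\le j<J),\qquad y=x_{J-1},
$$

where coordinates outside $-J\le j<J$ are zero. Here $\mathcal A$ is an isometry, and row $j$ of $F(\lambda)v$ is $\lambda q^jv_j-v_{j-1}$ for $|j|\le J$. Summing the inequalities

$$
2|\lambda|q^j|v_j||v_{j-1}|\le q^2|v_j|^2+|\lambda|^2q^{2j-2}|v_{j-1}|^2
$$

gives $|F(\lambda)v|^2\ge(1-q^2)|v|^2$. Hence $c_1=\beta_1\le\beta$ for $K=I$.

By Theorem 1 and Lemma 3, there is $X\in\mathcal{RH}_\infty$ with $XF=I$ and $\|X\|_\infty\le\gamma$. For $\lambda\ne0$, the left kernel of $F(\lambda)$ is spanned by $\phi^\top$, where

$$
\phi_j(\lambda)=q^{j(j-1)/2}\lambda^j,\qquad |j|\le J.
$$

Therefore $I-FX=\psi\phi^\top$, where $\psi$ is the column of $I-FX$ with index $0$. Multiplying from the left by $\phi^\top$ shows that $\phi^\top\psi=1$. Taking the norm of row $j$ gives

$$
|\psi_j(\lambda)|\,|\phi(\lambda)|\le(1+\gamma)(1+q^j)|1+\lambda|,\qquad 0\ne\lambda\in\bar{\mathbb C}^+.
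$$

The function $\psi_j/(1+\lambda)$ is proper and stable. The Poisson–Jensen inequality at $\lambda=1$ yields

$$
|\psi_j(1)|\le2(1+\gamma)(1+q^j)e^{-S_J},\qquad
S_J=\int_{\mathbb R}\frac{\log|\phi(\mathrm i\omega)|}{\pi(1+\omega^2)}\,d\omega .
$$

Now $\sum_{j\in\mathbb Z}q^{j(j-1)/2}(1+q^j)\le4/(1-q)\le8\beta^2$. Thus $\phi(1)^\top\psi(1)=1$ implies

$$
1+\gamma\ge e^{S_J}/(16\beta^2).
$$

Put $t=\log|\omega|$. As $J\to\infty$, the nonnegative function $\log|\phi(\mathrm i\omega)|$ increases to a limit which is at least

$$
\max_{j\in\mathbb Z}\Big(jt-\frac a2j(j-1)\Big)\ge\frac{(t+a/2)^2}{2a}-\frac a8=\frac{t^2}{2a}+\frac t2 .
$$

Under the measure $d\omega/(\pi(1+\omega^2))$, the variable $t$ has mean $0$ and second moment $\pi^2/4$. Since $2a\le1/(\beta^2-1)$, monotone convergence gives

$$
\lim_{J\to\infty}S_J\ge\frac{\pi^2}{8a}\ge\frac{\pi^2}{4}(\beta^2-1).\qquad∎
$$

**Remark 3.** Suppose $c_1(I)<\infty$. The orthogonal projection onto $\operatorname{im}F(\lambda)$ has a $\lambda$-derivative of norm at most $\beta/|\lambda|$. Hence [11, Thm. 0.2] applies with the subharmonic function $2\beta^2(\arg\lambda)^2$, and gives the rate $\pi^2\beta^2/2$. Theorem 3 halves this rate for pencils and shows that no further reduction is possible.

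## V. Estimator design

By an *estimator* we mean any map, possibly nonlinear, which assigns to $\bar u$ on $(-\infty,0)$ an estimate $\hat z$ on that interval. For any real $x\in\mathscr X$, both $x$ and $-x$ are consistent with $\bar u=0$, with disturbances $\pm F(\partial)x$. Every estimator therefore has error at least $\|Kx\|$ on one of them. In particular, its gain from $d$ to $z-\hat z$ is at least $\gamma$.

For $0<\delta\le1$, let $\mathscr B_\delta$ be the set of real solutions of (1) with

$$
x\in\mathscr X,\qquad \bar u\in L^2,\qquad \|\mathcal Ax\|\le1,\qquad \|d\|\le\delta .
$$

Thus $\delta$ is the noise level relative to an a priori bound on the signal.

**Design procedure.** Assume $\nu\ge1$ and $0<c_l<\infty$. (If $c_l=0$, then $K=0$.) Put $g=\sqrt2\,\kappa c_l\delta^{\alpha-1}$. Inequality (3) with $\rho^{l+\nu-1}=\delta$ gives

$$
\|Kx\|^2\le g^2\big(\|F(\partial)x\|^2+\delta^2\|\mathcal Ax\|^2\big).
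$$

Apply Lemma 3 to the pencil $\left[\begin{smallmatrix}F\\ \delta\mathcal A\end{smallmatrix}\right]$. This provides $X,Y\in\mathcal{RH}_\infty$ with

$$
XF+\delta Y\mathcal A=K,\qquad \|[X,Y]\|_\infty\le g. \tag{14}
$$

Constructions of such solutions are given in [13], [14]. Take a minimal realization $X(\lambda)=M+R(\lambda I-N)^{-1}H$, and run the filter

$$
\dot w=Nw+H\mathcal B\bar u,\qquad \hat z=Rw+M\mathcal B\bar u \tag{15}
$$

from rest at $-\infty$. It has the form of the observers in [1], without derivatives of $\bar u$.

**Theorem 4.** *Let $\nu,l\ge1$, $0<\delta\le1$ and $\alpha=l/(l+\nu-1)$.*

*(a) For every system (1) with $\operatorname{rank}E=\nu$ and $0<c_l<\infty$, the filter (15) satisfies*

$$
\|z-\hat z\|\le2\kappa\,c_l\,\delta^{\alpha}\qquad\text{on }\mathscr B_\delta .
$$

*(b) There is an observable system, depending on $\delta$, with $E=I_\nu$, scalar $y$ and $z$, and $c_l\le1$, for which every estimator satisfies*

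$$
\sup_{\mathscr B_\delta}\|z-\hat z\|\gtrsim\delta^{\alpha}.
$$

*Proof.* (a) Since $\mathcal B\bar u=F(\partial)x-d$, equation (14) gives

$$
z-\hat z=X(\partial)d+Y(\partial)(\delta\mathcal Ax).
$$

Its norm is at most $\sqrt2\,g\delta=2\kappa c_l\delta^\alpha$.

(b) Use Lemma 4 with $\varepsilon^{l+\nu-1}=\delta$. Divide $K$ and $x$ by constants depending only on $\nu$ and $l$, so that $c_l\le1$, $\|\mathcal Ax\|\le1$ and $\|F(\partial)x\|\le\delta$. Then $\pm x$ give two solutions in $\mathscr B_\delta$ with $\bar u=0$, and $\|Kx\|\gtrsim\varepsilon^l=\delta^\alpha$. ∎

**Remark 4.** The term $\delta Y\mathcal A$ in (14) is a bias, accepted in exchange for a smaller noise gain. To avoid it, use in (15) a solution of $XF=K$ with norm $\gamma$. Comparing polynomial and strictly proper parts then gives

$$
M\mathcal E=0,\qquad NH\mathcal E=H\mathcal A,\qquad K=RH\mathcal E-M\mathcal A.
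$$

With $e=H\mathcal Ex-w$, we obtain $\dot e=Ne+Hd$ and $z-\hat z=Re+Md$. This estimator converges from every initial state when $d=0$. It has the optimal gain $\gamma$, to which the bounds of Section IV-C apply. We do not claim the further property in [1, Def. 3], that zero initial error persists.

## VI. Numerical illustration

Take $\nu=l=2$ in Lemma 4:

$$
E=I_2,\qquad A=\begin{bmatrix}1&0\\0&1+\varepsilon\end{bmatrix},\qquad
C=\varepsilon^2[1,\ 1],\qquad K=\varepsilon^2[1,\ 0].
$$

For each $\lambda\in\bar{\mathbb C}^+$, some eigenvalue $a_i$ has $|\lambda-a_i|\ge\varepsilon/2$. The inverse of $\left[\begin{smallmatrix}\lambda-a_i&0\\ s&\lambda-a_i\end{smallmatrix}\right]$ then has norm at most $(4+8\varepsilon)/\varepsilon^2$. Together with the output rows, this gives $c_2\le5+8\varepsilon$.

On the other hand, the trajectory $x=(e^t,-e^{(1+\varepsilon)t})^\top$ gives

$$
\gamma\ge\frac{\sqrt{(1+\varepsilon)(2+\varepsilon)}}{\varepsilon}.
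$$

For $\varepsilon=10^{-3}$, the test of depth $n=2$ holds with constant below $5.01$, although every estimator has gain above $1415$.

The exponent $\alpha=2/3$ can be read off directly. On $\mathscr B_\delta$, the estimator of Remark 4 has error $O(\delta/\varepsilon)$ by Corollary 1, while $\hat z=0$ has error at most $\varepsilon^2$. The smaller of these bounds is $O(\delta^{2/3})$, and their orders agree at $\delta=\varepsilon^3$.

## VII. Conclusion

The depth of the rank test for partial detectability determines the accuracy which its margin certifies. For $\operatorname{rank}E=\nu\ge1$ and a bounded signal, a finite test constant at depth $l$ guarantees the Hölder exponent $l/(l+\nu-1)$. A linear filter attains this exponent, and no estimator improves it uniformly.

When the functional $\mathcal Ax$ also has a margin, the optimal gain is controlled as well. We found the sharp power of $\beta_l$ for fixed $\nu$, and the sharp dimension-free rate $\pi^2\beta_1^2/4$ at depth one. The sharp dimension-free rate in terms of $\beta_l$ for $l\ge2$ remains open.
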